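# Optimal Fast Rates for Entropy-Based Hierarchical Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Asadi proposed training a $d$-level residual model on multiscale data by drawing its levels successively from Gibbs measures. He bounded the resulting statistical risk at the rate $n^{-1/2}$, for realizable targets and sufficiently steep power laws. We first show that the same mechanism, at lower temperatures, has rate $1/n$ for every shape parameter. We then introduce a multiscale entropy that averages the entropies of random subsets of levels. Training with it gives an oracle inequality for arbitrary targets and data distributions. Its remainder is of order $1/n$, with a dependence on depth that improves the classical fast rate for finite classes by a factor of up to $\sqrt d$. For power laws and the level sizes in Asadi's example, a dimension-free lower bound shows that the remainder is optimal up to a constant factor, jointly in the sample size, depth, scale ratio and shape parameter. For exactly realizable targets, it is optimal up to a logarithm of the depth.

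## 1 Introduction

### 1.1 Background

A smooth invertible function can be reached from an almost linear one through a sequence of dilations, with consecutive dilations related by near-identity maps [6]. Asadi [1] calls this the *ladder decomposition* and builds a learning model on it. Instances are sorted into $d$ scales with parameters $\gamma_k=\beta^{k-d}$. Level $k$ is a residual map of size at most $\rho_k$, indexed by a finite set $\mathcal W_k$ and trained on the examples of scale $k$. Write $N_k:=\log|\mathcal W_k|$.

The main result of [1] is its Theorem 3, which bounds a surrogate called the chained risk. Together with Corollary 2 and Theorem 4 there, it gives the following bound for a realizable target and a power law with shape parameter $\alpha$:

$$
\mathbb E L_\mu(h_{\mathsf W})\le \frac{4}{(1-\theta)\sqrt n}\sum_{k=1}^d\gamma_k\rho_k\sqrt{N_1+\dots+N_k}. \tag{1}
$$

The number $\theta$ is defined in Section 2, and the requirement $\theta<1$ forces $\alpha$ to be large. All numbering and formulas quoted from [1] refer to its arXiv version of January 2023.

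There is a second benchmark. In a realizable finite class, an interpolating hypothesis errs on a set of expected mass at most $(1+\sum_kN_k)/n$. Its expected risk is therefore at most

$$
\frac2n\Big(\sum_k\rho_k\Big)\Big(1+\sum_kN_k\Big). \tag{2}
$$

An improvement of (1) should also improve on (2).

### 1.2 Overview of This Paper

Let $L^*$ be the smallest risk in the model. Let $\kappa$ be the product of the Lipschitz bounds of the levels, which in [1] is bounded independently of $d$. Define

$$
\Gamma:=\sum_{k=1}^d\gamma_k\rho_kN_k,\qquad T_*:=\min\Big\{d,\Big\lceil\frac1{\alpha\log\beta}\Big\rceil\Big\}.
$$

Our upper bounds hold in every dimension, with constants that do not depend on it. The results are as follows.

1. **A Fast Rate for the Original Mechanism.** In (1), the sum $N_1+\dots+N_k$ can be replaced by $p_kN_k$, where $p_k$ is the probability of scale $k$. The risk is also at most $25\Gamma/((1-\sqrt\theta)^2n)$. Versions of both bounds hold for $\theta\ge1$ (Theorem 2).

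2. **A Distribution-Free Bound.** For every data distribution and target, a new entropic mechanism has risk at most
$$
12L^*+\frac{76\kappa}{n}\Big(\sum_k\rho_k^2\Big)^{1/2}\sum_kN_k
$$
(Theorem 3). The $\ell_1$-norm of $(\rho_k)$ in (2) thus becomes the $\ell_2$-norm.

3. **The Rate for Power Laws.** For $\alpha\ge3$, the new mechanism has risk at most
$$
25L^*+C(\kappa)\frac{\sqrt{T_*}\,\Gamma}{n}. \tag{3}
$$
For the level sizes of [1, Example 2], this holds for all $\alpha\ge1$ (Corollary 1).

4. **Optimality.** For those level sizes, no learner has a dimension-free remainder of smaller order than (3). A learner that fixes each level before seeing larger scales, as in [1], must pay $T_*$ in place of $\sqrt{T_*}$ (Theorem 4).

The multiscale entropy of [1] combines the entropies of the initial segments $(W_1,\dots,W_k)$. We use random subsets of levels instead. A sparse random subset already determines the output of a residual model approximately. A large prediction error therefore reveals information about sparse subsets, and these have little entropy to lose.

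### 1.3 Further Related Work

Multiscale entropies along a fixed chain of coarse-grainings are studied in [2, 3, 4]. The recent paper [5] obtains gains from multiscale learning for a different problem, distribution estimation under relative entropy.

Realizable online regression is studied in [7, 8, 9]. The closest result is that of Doron-Arad, Mehalel and Mossel [9], who bound the cumulative loss by an integral of uniform metric entropy. Our entropy is also an integral over resolutions, but uniform covers cannot give the gain in depth. For example, the functions $x\mapsto\rho\sum_kw_kx_k$ with $w,x\in\{\pm1\}^d$ have an entropy integral of order $\rho d^2$. Our entropy for $d$ binary levels of size $\rho$ is $O(\kappa\rho d^{3/2})$.

Several ingredients are borrowed. Dropping residual levels at random is the stochastic depth of [10]. Its use for approximation is a form of Maurey's sampling argument [11], which appears in margin bounds [12] and for residual networks [13]. The allocation of accuracy that produces the exponent $2/3$ resembles that of [14]. We also use the weighted-majority and regularized-leader arguments [15], online-to-batch conversion [16], and a median defined through majority balls [17]. Lemma 3 is a standard type of first-order estimate for Gibbs measures; compare [18].

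### 1.4 Organization of This Paper

Section 2 fixes notation and recalls the model. Section 3 proves the key inequality for random decimations. Section 4 describes the two training mechanisms, and Section 5 bounds their risks. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Preliminaries and Notation

We write $|\cdot|$ for the Euclidean norm on $\mathbb R^m$. Entropy, relative entropy and mutual information, in nats, are denoted by $H$, $D$ and $I$. All functions are measurable.

**Lemma 1 (Standard Facts).** Let $\mathcal V$ be a finite set.

(i) If $\Pr(V=v)\propto e^{-\eta s_v}$ with $\eta>0$, then $\mathbb E s_V\le\min_vs_v+\eta^{-1}\log|\mathcal V|$.

(ii) If $\mathbb Ee^{Z_v}\le1$ for all $v\in\mathcal V$, then $\mathbb E\max_vZ_v\le\log|\mathcal V|$.

(iii) If $0\le\phi\le r$, then $|\mathbb E_P\phi-\mathbb E_Q\phi|\le r\sqrt{D(Q\|P)/2}$.

(iv) If $M$ is binomial with parameters $n$ and $p>0$, then $\mathbb E[1/(M+1)]\le1/(np)$.

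(v) If $V$ is integer-valued and $\mathbb E|V|\le u$, then $H(V)\le1+\log(1+2u)$.

The first four follow from the Gibbs variational principle, Jensen's inequality, Pinsker's inequality and the binomial theorem. For the last, compare the law of $V$ with the distribution proportional to $e^{-|v|/u}$.

Fix $R>0$ and $\beta>1$, and put $\gamma_k:=\beta^{k-d}$. The instance domain $\mathcal X$ is the union of the shells

$$
\mathcal X_k:=\{x\in\mathbb R^m:R\gamma_{k-1}\le|x|<R\gamma_k\},\qquad1\le k\le d.
$$

For $X\sim\mu$, let $K$ be the index of its shell, and let $U:=X/\gamma_K\in\mathcal X_d$ and $p_k:=\mu(\mathcal X_k)$. The learner receives $n$ independent examples $(X_i,f(X_i))$, where $f:\mathcal X\to\mathbb R^m$ is bounded. The risk of a predictor $h$ is $L_\mu(h):=\mathbb E|h(X)-f(X)|$.

**Definition 1 (Scale Invariance).** The distribution $\mu$ is *$\alpha$-scale-invariant* if $K$ and $U$ are independent and $p_k\propto\beta^{(1-\alpha)k}$.

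This holds whenever $|X|$ has density proportional to $t^{-\alpha}$ and is independent of the direction $X/|X|$. In particular, it covers the power laws of [1].

**Definition 2 (Hierarchical Model [1]).** Let $h_0:\mathcal X_d\to\mathbb R^m$ be known and bounded. Let $2\le|\mathcal W_k|<\infty$ and $\rho_k>0$, and let $\mathcal F_k:\mathbb R^m\times\mathcal W_k\to\mathbb R^m$ satisfy $|\mathcal F_k|\le\rho_k$. For $\mathsf w=(w_1,\dots,w_d)$, set

$$
h_k(u):=h_{k-1}(u)+\mathcal F_k(h_{k-1}(u),w_k),\qquad h_{\mathsf w}(x):=\gamma_kh_k(x/\gamma_k)\quad\text{for }x\in\mathcal X_k.
$$

Write $L^*:=\min_{\mathsf w}L_\mu(h_{\mathsf w})$. For known numbers $a_k\ge0$, we consider two assumptions.

- **(A1)** There is $\hat{\mathsf w}$ such that $f=h_{\hat{\mathsf w}}$ and each $\mathcal F_k(\cdot,\hat w_k)$ is $a_k$-Lipschitz.
- **(A2)** For every $k$ and every $w\in\mathcal W_k$, the map $\mathcal F_k(\cdot,w)$ is $a_k$-Lipschitz.

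Put

$$
\kappa:=\prod_k(1+a_k),\qquad\theta:=\beta^{2-\alpha}\big(1+\max_ka_k\big).
$$

The risk analysis of [1] uses (A1) with $a_k=C_1R(\gamma_k-\gamma_{k-1})$, where $C_1$ depends on the smoothness of the target. In that case $\kappa\le e^{C_1R}$.

Under (A1), we can replace every residual map that is not $a_k$-Lipschitz by zero. This gives (A2) with $L^*=0$. Hence our results under (A2) need no additional hypothesis in the setting of [1].

**Remark 1.** In [1, Theorem 4], $\theta$ is printed with $\beta^{1-\alpha}$. The substitution $x'=x/\beta$ in that proof omits the Jacobian $\beta$. Restoring it gives the value above, with which we read (1).

## 3 Random Decimations of Hierarchical Models

Assume (A2) throughout this section. Fix a segment of levels $\Lambda=\{j+1,\dots,j'\}$ and a bounded starting map $g:\mathcal X_d\to\mathbb R^m$. For $\mathsf w\in\mathcal W_\Lambda:=\prod_{k\in\Lambda}\mathcal W_k$ and $x\in\mathcal X_k$ with $k\in\Lambda$, define

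$$
z_j:=g(x/\gamma_k),\qquad z_i:=z_{i-1}+\mathcal F_i(z_{i-1},w_i),\qquad h^g_{\mathsf w}(x):=\gamma_kz_k.
$$

Set

$$
Z:=\sum_{k\in\Lambda}(\rho_kN_k)^{2/3},\qquad
\mathcal C_\Lambda:=\kappa\gamma_{j'}Z^{3/2},\qquad
\tau_k:=\frac{\kappa\gamma_{j'}\rho_k\sqrt Z}{(\rho_kN_k)^{1/3}}.
$$

These choices give

$$
\kappa^2\gamma_{j'}^2\sum_{k\in\Lambda}\frac{\rho_k^2}{\tau_k^2}=1,\qquad\sum_{k\in\Lambda}\tau_kN_k=\mathcal C_\Lambda. \tag{4}
$$

**Definition 3 (Decimated Entropy).** For $t>0$, let the random set $J_t\subseteq\Lambda$ contain each $k$ independently with probability $q_k(t):=\tau_k^2/(\tau_k^2+t^2)$. For a distribution $P$ on $\mathcal W_\Lambda$, let $P_J$ be its marginal on the coordinates in $J$. Define

$$
\mathcal H(P):=\int_0^\infty\mathbb E\,H(P_{J_t})\,dt,\qquad
\mathcal D(Q\|P):=\int_0^\infty\mathbb E\,D(Q_{J_t}\|P_{J_t})\,dt.
$$

Thus $\mathcal H$ is a linear combination of the entropies of all nonempty marginals, with finite positive coefficients. Since $H(P_J)\le\sum_{k\in J}N_k$ and $\int_0^\infty q_k=\pi\tau_k/2$, we have

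$$
0\le\mathcal H(P)\le\frac\pi2\,\mathcal C_\Lambda. \tag{5}
$$

The levels in $J_t$ determine the output to accuracy $t$, in the following sense.

**Lemma 2 (Decimation).** Fix $x$ and $t$. There are functions $\tilde h_J(\mathsf w)$, for $J\subseteq\Lambda$, such that $\tilde h_J$ depends only on $(w_i)_{i\in J}$ and

$$
\mathbb E\,|\tilde h_{J_t}(\mathsf w)-h^g_{\mathsf w}(x)|\le t\qquad\text{for every }\mathsf w.
$$

*Proof.* Let $x\in\mathcal X_k$. Starting from $\tilde z_j:=z_j$, put

$$
\tilde z_i:=\tilde z_{i-1}+\frac{\mathbf 1\{i\in J\}}{q_i(t)}\mathcal F_i(\tilde z_{i-1},w_i),\qquad\tilde h_J(\mathsf w):=\gamma_k\tilde z_k.
$$

Take $J=J_t$ and condition on the choices before level $i$. By (A2), the conditional mean of $\tilde z_i-z_i$ has norm at most $(1+a_i)|\tilde z_{i-1}-z_{i-1}|$. The mean squared deviation from that mean is at most $\rho_i^2(1/q_i(t)-1)=\rho_i^2t^2/\tau_i^2$. Hence

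$$
\mathbb E|\tilde z_i-z_i|^2\le(1+a_i)^2\,\mathbb E|\tilde z_{i-1}-z_{i-1}|^2+\rho_i^2t^2/\tau_i^2.
$$

Iterating and using (4) gives $\gamma_k^2\,\mathbb E|\tilde z_k-z_k|^2\le t^2$. ∎

**Definition 4 (Median Prediction).** Let $\mathsf W\sim P$. Then $\operatorname{med}_P(x)$ is the center of a smallest closed ball that contains $h^g_{\mathsf W}(x)$ with probability greater than $1/2$.

Such a ball is the smallest enclosing ball of the outputs of some subset of $\mathcal W_\Lambda$. We break ties by a fixed ordering of these subsets.

**Theorem 1.** For all distributions $P,Q$ on $\mathcal W_\Lambda$, every $x$ with scale in $\Lambda$, and every $y\in\mathbb R^m$,

$$
|\operatorname{med}_P(x)-y|\le12\Big(\mathbb E_Q|h^g_{\mathsf W}(x)-y|+4\,\mathcal D(Q\|P)\Big).
$$

*Proof.* Let $r$ be the smallest radius for which $P(|h^g_{\mathsf W}(x)-y|\le r)>1/2$. The ball defining the median has radius at most $r$. Two balls of probability greater than $1/2$ intersect, so $|\operatorname{med}_P(x)-y|\le2r$. We may assume $r>0$.

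Put $v:=\mathbb E_Q|h^g_{\mathsf W}(x)-y|$ and $\phi(z):=\min\{|z-y|,r\}$. By minimality of $r$, we have $P(|h^g_{\mathsf W}(x)-y|\ge r)\ge1/2$. Therefore

$$
\mathbb E_P\phi(h^g_{\mathsf W}(x))-\mathbb E_Q\phi(h^g_{\mathsf W}(x))\ge r/2-v.
$$

The function $\phi$ is $1$-Lipschitz and takes values in $[0,r]$. Apply Lemma 2 under both $P$ and $Q$, then Lemma 1(iii) for each value of $J_t$, and then Jensen's inequality. This gives

$$
\frac r2-v-2t\le\mathbb E_{J_t}\big[\mathbb E_P\phi(\tilde h_{J_t})-\mathbb E_Q\phi(\tilde h_{J_t})\big]\le r\sqrt{\tfrac12\mathbb E\,D(Q_{J_t}\|P_{J_t})}.
$$

Integrating over $t$,

$$
\mathcal D(Q\|P)\ge\frac2{r^2}\int_0^\infty\Big(\frac r2-v-2t\Big)_+^2dt=\frac{(r/2-v)_+^3}{3r^2}\ge\frac r{24}-\frac v4.
$$

The last step bounds a convex function of $v$ by its tangent at $v=0$. Thus $2r\le12v+48\,\mathcal D(Q\|P)$. ∎

## 4 The Training Mechanisms

Let $w_1^k:=(w_1,\dots,w_k)$ and $\ell_k(w_1^k,x):=|h_{\mathsf w}(x)-f(x)|\,\mathbf 1\{x\in\mathcal X_k\}$. The *multiscale entropic training* of [1] draws $W_1,\dots,W_d$ successively from

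$$
P^*(w_k\mid w_1^{k-1})\propto\exp\Big(-\frac1{n\lambda_k}\sum_{i=1}^n\ell_k(w_1^k,X_i)\Big). \tag{6}
$$

The new mechanism is built from a learner for one segment.

**Definition 5 (Segment Learner).** Fix $\Lambda$ and $g$. Given examples $(x_1,y_1),\dots,(x_M,y_M)$ with scales in $\Lambda$, define for $0\le i\le M$

$$
\Psi_i(P):=\sum_{l=1}^i\mathbb E_P|h^g_{\mathsf W}(x_l)-y_l|-4\mathcal H(P),\qquad P^{(i)}:=\arg\min_P\Psi_i(P).
$$

The output is the predictor $\frac1{M+1}\sum_{i=0}^M\operatorname{med}_{P^{(i)}}$.

Each $\Psi_i$ is continuous and strictly convex, so its minimizer exists and is unique.

**Definition 6 (Decimated Entropic Training).** Fix a block length $T\le d$. Divide $\{1,\dots,d\}$ into consecutive blocks $B_1,B_2,\dots$ of length $T$, the last possibly shorter. Stage $b$ defines the predictor $\hat f$ on the shells indexed by $B_b$, as follows.

1. If $b=1$, take $j=0$ and $g=h_0$. Otherwise, independently draw $j\in B_{b-1}$ with probability proportional to $\beta^{(2-\alpha)j}$, and take $g(u):=\hat f(\gamma_ju)/\gamma_j$.
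2. Run the segment learner with $\Lambda=\{j+1,\dots,\max B_b\}$ and starting map $g$ on the examples whose scales lie in $B_b$, in their original order.

When $T=d$, the mechanism does not use $\alpha$. As in [1], training moves from small scales to large ones, it can be stopped after any stage, and a prediction at scale $k$ evaluates no level above $k$. However, $\hat f$ aggregates several networks. Each stage also optimizes over a product of up to $2T-1$ parameter sets, so we make no claim of computational efficiency.

## 5 Analysis of the Training Mechanisms

### 5.1 Multiscale Entropic Training and Chained Risk

We begin with a single stage of (6).

**Lemma 3 (One Gibbs Stage).** Let $U,U_1,\dots,U_M$ be i.i.d., with $M\ge0$. Let $\mathcal V$ be finite, with $N:=\log|\mathcal V|\ge\log2$. Let $l_v\ge0$, for $v\in\mathcal V$, be bounded functions with $|l_v-l_{\hat v}|\le2\rho$ for some fixed $\hat v$. Draw $V$ with probability proportional to $\exp(-\eta\sum_il_v(U_i))$, where $\eta\ge2/\rho$. Then $r:=\mathbb El_{\hat v}(U)$ and $\Delta:=\mathbb El_V(U)-r$ satisfy

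$$
\Delta\le4\rho\sqrt{\frac N{M+1}},\qquad\sqrt{r+\Delta}\le\sqrt r+5\sqrt{\frac{\rho N}{M+1}}.
$$

*Proof.* Put $b:=2\rho$, $\xi_v:=l_v-l_{\hat v}$, $\Delta_v:=\mathbb E\xi_v(U)$ and $S_v:=\sum_i\xi_v(U_i)$. We always have $\Delta\le b$, and Lemma 1(i) gives $\mathbb ES_V\le bN/4$.

The first claim is immediate if $M+1\le4N$. Otherwise $M\ge2$. Hoeffding's lemma and Lemma 1(ii) give $\mathbb E\max_v(M\Delta_v-S_v)\le b\sqrt{2MN}$. Hence

$$
\Delta\le b\sqrt{\frac{2N}M}+\frac{bN}{4M}\le b\sqrt{\frac N{M+1}}\Big(\sqrt3+\frac3{16}\Big)\le4\rho\sqrt{\frac N{M+1}}.
$$

The second claim is immediate if $M=0$, so let $M\ge1$. Since $|\xi_v|\le l_v+l_{\hat v}$, we have $\mathbb E\xi_v^2\le b(\Delta_v+2r)$. For $0<u<1$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives

$$
\mathbb Ee^{-u\xi_v/b}\le\exp\Big(-\frac ub\big[(1-u)\Delta_v-2ur\big]\Big).
$$

Apply Lemma 1(ii) to $Z_v=\frac ub\big(M[(1-u)\Delta_v-2ur]-S_v\big)$. With $c:=bN/M$, we obtain

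$$
(1-u)\Delta\le2ur+c(1/u+1).
$$

Substituting $u=\zeta/(2+\zeta)$ gives $\Delta\le\zeta(r+c)+2c/\zeta+3c$ for all $\zeta>0$. Optimizing,

$$
\Delta\le3c+2\sqrt{2c(r+c)}\le(3+2\sqrt2)c+2\sqrt{2cr}.
$$

Thus $\sqrt{r+\Delta}\le\sqrt r+(1+\sqrt2)\sqrt c$. The claim follows from $c\le4\rho N/(M+1)$. ∎

The chained risk of [1], relative to a fixed $\hat{\mathsf w}$, is

$$
L^{\mathfrak C}_\mu(\mathsf w):=\sum_k\mathbb E\big[\ell_k(w_1^k,X)-\ell_k(w_1^{k-1}\hat w_k,X)\big].
$$

**Theorem 2.** Let $\mathsf W$ be drawn from (6) with $0<\lambda_k\le\gamma_k\rho_k/(2n)$.

(a) For every $\mu$, $f$ and $\hat{\mathsf w}$,

$$
\mathbb EL^{\mathfrak C}_\mu(\mathsf W)\le\frac4{\sqrt n}\sum_k\gamma_k\rho_k\sqrt{p_kN_k}.
$$

(b) If (A1) holds and $\mu$ is $\alpha$-scale-invariant, for any real $\alpha$, then

$$
\mathbb EL_\mu(h_{\mathsf W})\le\min\Bigg\{\frac4{\sqrt n}\Big(\sum_{i=0}^{d-1}\theta^i\Big)\sum_k\gamma_k\rho_k\sqrt{p_kN_k},\ \ \frac{25\,\Gamma}n\Big(\sum_{i=0}^{d-1}\theta^{i/2}\Big)^2\Bigg\}.
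$$

*Proof.* Fix $k$ with $p_k>0$. Condition on the scales of all examples, on the examples of scale below $k$, and on $W_1^{k-1}$. The $M$ examples of scale $k$ remain i.i.d. with law $\mu(\cdot\mid\mathcal X_k)$. Lemma 3 therefore applies with $\rho=\rho_k$, $\eta=\gamma_k/(n\lambda_k)$ and

$$
l_v(u)=\ell_k(W_1^{k-1}v,\gamma_ku)/\gamma_k,\qquad\hat v=\hat w_k.
$$

The resulting $r$ and $\Delta$ are functions of the conditioning variables. By Jensen's inequality and Lemma 1(iv), $\mathbb E\Delta\le4\rho_k\sqrt{N_k/(np_k)}$. The $k$th term of the expected chained risk equals $p_k\gamma_k\mathbb E\Delta$, which proves (a).

For (b), let $\hat h_k$ be the levels of $\hat{\mathsf w}$. Put $\varepsilon_k:=\mathbb E|h_k(U)-\hat h_k(U)|$, with $U$ independent of the training. Then $\varepsilon_0=0$ and $\varepsilon_k=\mathbb E(r+\Delta)$. The law of $U$ is the same at every scale, so (A1) gives $\mathbb Er\le(1+a_k)\varepsilon_{k-1}$. The second part of Lemma 3 and Minkowski's inequality yield

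$$
\sqrt{\varepsilon_k}\le\sqrt{(1+a_k)\varepsilon_{k-1}}+5\sqrt{\rho_kN_k/(np_k)}.
$$

Let $x_k:=\sqrt{p_k\gamma_k\varepsilon_k}$ and $x_0:=0$, so that the expected risk is $\sum_kx_k^2$. Since $p_k\gamma_k\propto\beta^{(2-\alpha)k}$, our two estimates give

$$
x_k^2\le\theta x_{k-1}^2+4\gamma_k\rho_k\sqrt{p_kN_k/n},\qquad x_k\le\sqrt\theta\,x_{k-1}+5\sqrt{\gamma_k\rho_kN_k/n}.
$$

Iterating and summing the first recursion gives the first bound. Iterating the second and applying Young's inequality $\|a*y\|_2\le\|a\|_1\|y\|_2$ gives the second. ∎

### 5.2 Decimated Entropic Training and Statistical Risk

Theorem 1 gives a cumulative loss bound whose remainder does not depend on the number of examples.

**Proposition 1 (Cumulative Loss).** Assume (A2). In Definition 5, for every sequence of examples and every $\mathsf w\in\mathcal W_\Lambda$,

$$
\sum_{i=1}^M|\operatorname{med}_{P^{(i-1)}}(x_i)-y_i|\le12\sum_{i=1}^M|h^g_{\mathsf w}(x_i)-y_i|+76\,\mathcal C_\Lambda.
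$$

*Proof.* Each $P^{(i)}$ has full support. Otherwise, mixing in the uniform distribution with a small weight $\epsilon$ would decrease no marginal entropy. It would increase the full entropy by order $\epsilon\log(1/\epsilon)$ and change the loss by only $O(\epsilon)$, contradicting minimality.

The gradient of $\Psi_i$ along the simplex therefore vanishes at $P^{(i)}$. The Bregman divergence of $P\mapsto-H(P_J)$ is $D(Q_J\|P_J)$, so

$$
\Psi_i(Q)=\Psi_i(P^{(i)})+4\,\mathcal D(Q\|P^{(i)})\qquad\text{for all }Q.
$$

Together with Theorem 1, this gives

$$
\begin{aligned}
\Psi_i(P^{(i)})-\Psi_{i-1}(P^{(i-1)})&=\mathbb E_{P^{(i)}}|h^g_{\mathsf W}(x_i)-y_i|+4\,\mathcal D(P^{(i)}\|P^{(i-1)})\\
&\ge\tfrac1{12}|\operatorname{med}_{P^{(i-1)}}(x_i)-y_i|.
\end{aligned}
$$

Now sum over $i$. Comparison with the point mass at $\mathsf w$ gives $\Psi_M(P^{(M)})\le\sum_i|h^g_{\mathsf w}(x_i)-y_i|$. By (5), $-\Psi_0(P^{(0)})\le2\pi\mathcal C_\Lambda$. Finally, $24\pi<76$. ∎

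We can now prove the main result. It does not assume realizability.

**Theorem 3.** Assume (A2), and let $\hat f$ be the output of decimated entropic training.

(a) For every $\mu$ and $f$, the choice $T=d$ gives

$$
\mathbb EL_\mu(\hat f)\le12L^*+\frac{76\kappa}n\Big(\sum_k(\rho_kN_k)^{2/3}\Big)^{3/2}\le12L^*+\frac{76\kappa}n\Big(\sum_k\rho_k^2\Big)^{1/2}\sum_kN_k.
$$

(b) Let $\mu$ be $\alpha$-scale-invariant with $\alpha>2$, and take

$$
T=\min\Big\{d,\Big\lceil\frac{\log(24\kappa)}{(\alpha-2)\log\beta}\Big\rceil\Big\}.
$$

Then, for every $f$,

$$
\mathbb EL_\mu(\hat f)\le25L^*+430\,\kappa\,(24\kappa)^{2/(\alpha-2)}\,\frac{\sqrt T\,\Gamma}n.
$$

*Proof.* Let $\mathsf w$ attain $L^*$, and let $h_k$ denote its levels. Write $\mathcal X^{(b)}:=\bigcup_{k\in B_b}\mathcal X_k$ and

$$
\hat L_b:=\mathbb E\int_{\mathcal X^{(b)}}|\hat f-f|\,d\mu,\qquad L_b:=\int_{\mathcal X^{(b)}}|h_{\mathsf w}-f|\,d\mu.
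$$

Let $\mathcal C_b$ be the largest value that $\mathcal C_\Lambda$ can take at stage $b$.

Condition on the scales of all examples, on everything used before stage $b$, and on the level $j$ drawn at stage $b$. The map $g$ is then fixed, and the $M$ examples of this stage are i.i.d. with law $\mu_b:=\mu(\cdot\mid\mathcal X^{(b)})$.

Append one more independent example from $\mu_b$ and apply Proposition 1 to all $M+1$ examples. Each $P^{(i)}$ is independent of example $i+1$. By convexity of the norm, the conditional expected risk of $\hat f$ under $\mu_b$ is therefore at most

$$
12\int|h^g_{\mathsf w}-f|\,d\mu_b+\frac{76\,\mathcal C_b}{M+1}.
$$

Multiply by $\mu(\mathcal X^{(b)})$, take expectations, and use Lemma 1(iv):

$$
\hat L_b\le12\,\mathbb E\int_{\mathcal X^{(b)}}|h^g_{\mathsf w}-f|\,d\mu+\frac{76\,\mathcal C_b}n. \tag{7}
$$

At the first stage $h^g_{\mathsf w}=h_{\mathsf w}$. For $T=d$, (7) is thus the first inequality of (a). The second is Hölder's inequality.

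For (b), put $G_b:=\sum_{k\in B_b}p_k\gamma_k$ and let $b\ge2$. The networks $h^g_{\mathsf w}$ and $h_{\mathsf w}$ apply the same $\kappa$-Lipschitz maps, to $g(U)$ and $h_j(U)$ respectively. Scale invariance gives

$$
\int_{\mathcal X^{(b)}}|h^g_{\mathsf w}-h_{\mathsf w}|\,d\mu\le\kappa G_b\,\mathbb E_U|g(U)-h_j(U)|=\frac{\kappa G_b}{p_j\gamma_j}\int_{\mathcal X_j}|\hat f-h_{\mathsf w}|\,d\mu.
$$

Level $j$ is drawn with probability $p_j\gamma_j/G_{b-1}$. The expectation of the right side is therefore at most $\kappa(G_b/G_{b-1})(\hat L_{b-1}+L_{b-1})$.

Since there are at least two blocks, $T<d$, and so $G_b/G_{b-1}\le\beta^{(2-\alpha)T}\le1/(24\kappa)$. With the convention $\hat L_0=L_0=0$, inequality (7) now yields, for all $b\ge1$,

$$
\hat L_b\le12L_b+\tfrac12(\hat L_{b-1}+L_{b-1})+76\,\mathcal C_b/n.
$$

Summing and rearranging,

$$
\mathbb EL_\mu(\hat f)\le25L^*+\frac{152}n\sum_b\mathcal C_b. \tag{8}
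$$

A segment used at stage $b$ has at most $2T-1$ levels, all in $B_{b-1}\cup B_b$, where $B_0:=\emptyset$. Within it, $\gamma_{j'}\le\beta^{2T-2}\gamma_k$. Hölder's inequality gives

$$
\mathcal C_b\le\kappa\beta^{2T-2}\sqrt{2T}\sum_{k\in B_{b-1}\cup B_b}\gamma_k\rho_kN_k.
$$

Each level is counted at most twice in (8). Since $\beta^{T-1}\le(24\kappa)^{1/(\alpha-2)}$ and $304\sqrt2<430$, part (b) follows. ∎

**Corollary 1.** Assume (A2), and let $\mu$ be $\alpha$-scale-invariant. Suppose that either $\alpha\ge3$, or that $\alpha\ge1$, $\rho_k=\rho\gamma_k$ and $N_k=N$ for all $k$. Then, for a suitable block length, $\mathbb EL_\mu(\hat f)$ is bounded by (3), with $C(\kappa)$ depending only on $\kappa$.

*Proof.* If $\alpha\ge3$, the block length in Theorem 3(b) is at most $\lceil3\log(24\kappa)\rceil T_*$, and $2/(\alpha-2)\le2$.

If $1\le\alpha<3$, use Theorem 3(a). Grouping terms in threes gives $\sum_k\gamma_k^{2/3}\le3\sum_k\gamma_k^2$. Also,

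$$
\sum_k\gamma_k^{2/3}\le\min\Big\{d,\,1+\frac3{2\log\beta}\Big\}\le6T_*.
$$

Hence $\rho N(\sum_k\gamma_k^{2/3})^{3/2}\le3\sqrt{6T_*}\,\Gamma$. ∎

**Remark 2.** If $\mu$ is known, $\hat f$ can be replaced after training by the nearest network in $L_1(\mu)$. By the triangle inequality, that network has risk at most $L^*+2L_\mu(\hat f)$.

**Example 1.** As in [1, Example 2], keep the range of scales $\beta^d$ fixed, and take $\rho_k\propto\gamma_k$ and $N_k=N$. Let $\sum_k\rho_k$ be a constant. Assume (A1) with the $a_k$ of [1], and fix $\alpha>2+C_1R$. Then $1-\theta\asymp1/d$, $T_*\asymp d$ and $\Gamma\asymp N$. The bounds compare as follows.

| Bound | Order of the risk |
|---|---|
| Inequality (1), from [1] | $d^{3/2}\sqrt{N/n}$ |
| Uniform convergence | $\sqrt{dN/n}$ |
| Classical fast rate (2) | $dN/n$ |
| Theorem 3 | $\sqrt d\,N/n$ |

## 6 A Parameterization Example and Lower Bounds

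Fix $\alpha\ge1$, $\beta>1$ and integers $d,s\ge1$. Let $|\mathcal W_k|=2^s$ and $\rho_k=\rho\gamma_k$, with $\sum_k\rho_k\le R/(2\beta)$. Call a pair consisting of a model and a distribution *admissible* if the model has these level sizes in dimension $sd+2$, it satisfies (A2) with $\kappa\le e$, and the distribution is $\alpha$-scale-invariant. Learners may be randomized and may know the pair.

**Theorem 4.** There is an absolute constant $c>0$ such that the following hold whenever $n\ge sd/p_d$.

(a) For every $A\ge0$ there is an admissible pair such that every learner, for some target, has

$$
\mathbb EL_\mu(\hat f)\ge AL^*+\frac c{\log(2+A)}\,\frac{\sqrt{T_*}\,\Gamma}n.
$$

(b) There is an admissible pair such that every learner, for some target satisfying (A1), has

$$
\mathbb EL_\mu(\hat f)\ge\frac c{\log(2T_*)}\,\frac{\sqrt{T_*}\,\Gamma}n.
$$

(c) Consider learners that output a network $h_{\mathsf W}$ and choose each $W_k$ using only examples of scale at most $k$. There is an admissible pair such that every such learner, for some target satisfying (A1), has $\mathbb EL_\mu(h_{\mathsf W})\ge c\,T_*\Gamma/n$.

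*Proof.* **The parameterization.** Take an orthonormal basis consisting of $v_*$, $v_0$ and $sd$ further vectors. Let $|X|$ have density proportional to $t^{-\alpha}$ on $[R\gamma_0,R)$. Independently, let the direction of $X$ be a basis vector other than $v_*$. Its probabilities are specified below, and $v_0$ receives the remaining mass.

Let $h_0$ be the identity, and let $\mathcal W_k=\{\pm1\}^s$, with coordinates $w^{(1)},\dots,w^{(s)}$. Put $\mathcal F_k(z,w):=\varphi_{k,w}(\Pi z)\,v_*$, where $\Pi$ is the orthogonal projection onto $v_*^\perp$. On each segment $[R/\beta,R]\,v$, with $v\ne v_*$ a basis vector, we prescribe a constant value $\varphi_{k,w}[v]\in[-\rho_k,\rho_k]$. Unspecified values are zero.

Distinct segments are at distance $\sqrt2R/\beta$. By McShane's extension theorem and truncation, $\varphi_{k,w}$ extends to a function bounded by $\rho_k$ with Lipschitz constant $a_k=\sqrt2\beta\rho_k/R$. Thus (A2) holds with $\kappa\le e$. For $x\in\mathcal X_k$ with direction $v$,

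$$
h_{\mathsf w}(x)=x+\gamma_k\sum_{i\le k}\varphi_{i,w_i}[v]\,v_*. \tag{9}
$$

In all three parts we draw $\mathsf w$ uniformly at random, and it suffices to prove the bounds on average over $\mathsf w$.

**Blocks for (a) and (b).** Let $T$ be the power of two with $T\le T_*<2T$. Divide the top $T\lfloor d/T\rfloor$ levels into blocks of length $T$. If $\alpha\ge3$, call all these blocks active. Otherwise only the top block is active. Write $p(B):=\sum_{k\in B}p_k$ and $G(B):=\sum_{k\in B}p_k\gamma_k$. We claim the following.

- (P1) Within a block, each of $\gamma_k$ and $p_k\gamma_k$ varies by a factor of at most $e$.
- (P2) For active $B$, we have $\sum_{k\ge\min B}p_k\le7p(B)$ and $\sum_{k\ge\min B}p_k\gamma_k\le7G(B)$.
- (P3) The active levels carry at least a quarter of $\sum_k\gamma_k^2$.

Property (P1) follows from $(T-1)\alpha\log\beta\le1$ and $|2-\alpha|\le\alpha$. If $T_*=d$, there is a single block, which contains the upper half of the levels, so (P2) and (P3) hold.

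Otherwise $T\alpha\log\beta\ge1/2$. For $\alpha\ge3$, this gives $\beta^{(1-\alpha)T}\le\beta^{(2-\alpha)T}\le e^{-1/6}$, and (P2) follows from $(1-e^{-1/6})^{-1}<7$. The active levels include the upper half, which gives (P3). For $\alpha<3$, (P2) is trivial, and the fraction in (P3) is at least $1-\beta^{-2T}\ge1-e^{-1/3}>1/4$.

**Targets.** Let $\delta>0$, to be chosen later, and set

$$
\eta:=1+\log(2+2\sqrt T/\delta),\qquad\omega_B:=\frac T{56\,\eta\,n\,p(B)}.
$$

To each active $B$ and each $l\le s$, assign $T$ basis vectors $v_{B,l,1},\dots,v_{B,l,T}$, each with probability $\omega_B/T$. Since $p(B)\ge Tp_d$ and $n\ge sd/p_d$, the total assigned mass is at most one.

Let $(\chi_{ir})$ be a $T\times T$ Hadamard matrix, that is, a matrix of signs with orthogonal columns. Put $\rho_B:=\rho_{\min B}$. If $k$ is the $r$th level of an active block $B$, prescribe

$$
\varphi_{k,w}[v_{B,l,i}]:=\rho_B\,\chi_{ir}\,w^{(l)}.
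$$

For fixed $(B,l)$, let $\sigma_r$ be the $l$th coordinate of the parameter at the $r$th level of $B$, and put $Y_{ij}:=\sum_{r\le j}\chi_{ir}\sigma_r$. By (9), at scale $k$ and direction $v_{B,l,i}$,

$$
h_{\mathsf w}(x)=x+\gamma_k\rho_BY_{ij}\,v_*,\qquad j=|B\cap\{1,\dots,k\}|.
$$

The target $f_{\mathsf w}$ is obtained from $h_{\mathsf w}$ by rounding each $Y_{ij}$ to a nearest multiple of $\delta$. With $\Sigma:=s\sum_{B\text{ active}}\omega_B\rho_BG(B)$, property (P2) gives

$$
L^*\le\|f_{\mathsf w}-h_{\mathsf w}\|_{L_1(\mu)}\le\tfrac72\,\delta\,\Sigma. \tag{10}
$$

If $\delta=1$, then $f_{\mathsf w}=h_{\mathsf w}$, because the $Y_{ij}$ are integers.

**Information in the sample.** Fix $(B,l)$ and let $\mathsf S$ be the training sample. The instances and all other coordinates of $\mathsf w$ are independent of $\sigma$. Given them, a label is random only if its direction is some $v_{B,l,i}$ and its scale is at least $\min B$. By (P2), the expected number of such labels is at most $7n\omega_Bp(B)$.

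Each such label is determined by an integer whose expected absolute value is at most $\sqrt T/\delta+1/2$. By Lemma 1(v), its entropy is at most $\eta$. Therefore

$$
I(\sigma;\mathsf S)\le7n\omega_Bp(B)\eta=T/8.
$$

Let $m_r:=\mathbb E[\sigma_r\mid\mathsf S]$. Pinsker's inequality and independence of the signs give

$$
\sum_r\mathbb Em_r^2\le2\sum_rI(\sigma_r;\mathsf S)\le2I(\sigma;\mathsf S)\le T/4.
$$

**Remaining error.** Let $\sigma'$ be a conditionally independent copy of $\sigma$ given $\mathsf S$, and define $Y'_{ij}$ from it. Take $(i,j)$ uniform on $\{1,\dots,T\}^2$, independently of everything else, and put $V:=Y_{ij}-Y'_{ij}$. Orthogonality of the columns gives

$$
\mathbb EV^2=\frac1T\sum_{j=1}^T\sum_{r\le j}(2-2\,\mathbb Em_r^2)\ge\frac T2.
$$

Each of $Y_{ij}$ and $Y'_{ij}$ is a sum of at most $T$ independent signs, so $\mathbb EV^4\le16\cdot3T^2$. By Hölder's inequality,

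$$
\mathbb E|V|\ge\frac{(\mathbb EV^2)^{3/2}}{(\mathbb EV^4)^{1/2}}\ge\frac{\sqrt T}{20}.
$$

Any estimate of $Y_{ij}$ based on $\mathsf S$ has the same expected error for $Y'_{ij}$. That error is therefore at least $\frac12\mathbb E|Y_{ij}-Y'_{ij}|$. Apply this to the $v_*$-coordinate of $\hat f(x)/(\gamma_k\rho_B)$, at test points with direction $v_{B,l,i}$ and scale $k\in B$. By (P1), $p_k\gamma_k\ge G(B)/(eT)$ for these $k$. Summing over directions, scales and pairs $(B,l)$,

$$
\mathbb E\|\hat f-h_{\mathsf w}\|_{L_1(\mu)}\ge\frac{\sqrt T\,\Sigma}{40e}\ge\frac{\sqrt T\,\Sigma}{110}. \tag{11}
$$

Moreover, $G(B)/p(B)\ge\gamma_{\min B}$ and $N_k\le s$. With (P1) and (P3), this gives

$$
\Sigma\ge\frac{s\rho}{56\eta n}\sum_{B\text{ active}}T\gamma_{\min B}^2\ge\frac\Gamma{224e^2\eta n}. \tag{12}
$$

For (b), take $\delta=1$. Then $\eta=O(\log(2T))$, and (11) and (12) give the claim.

For (a), take $\delta=\sqrt T/(770(A+1))$, so that $\eta=O(\log(2+A))$. By (10) and (11),

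$$
\mathbb E\big[L_\mu(\hat f)-AL^*\big]\ge\frac{\sqrt T\,\Sigma}{110}-\frac72(A+1)\delta\Sigma=\frac{\sqrt T\,\Sigma}{220},
$$

and (12) gives the claim.

**Proof of (c).** Assign one basis vector $v_{k,l}$, with probability $1/(2np_k)$, to each $k\le d$ and $l\le s$. The total mass is again at most one. Prescribe $\varphi_{k,w}[v_{k,l}]:=\rho_kw^{(l)}$, and take $f=h_{\mathsf w}$.

With probability at least $1/2$, no example has scale $k$ and direction $v_{k,l}$. On that event, the examples of scale at most $k$ are independent of $w_k^{(l)}$. Thus $W_k^{(l)}\ne w_k^{(l)}$ with probability at least $1/4$. By (9), such a mistake costs $2\gamma_{k'}\rho_k$ in direction $v_{k,l}$ at every scale $k'\ge k$. Hence

$$
\mathbb EL_\mu(h_{\mathsf W})\ge\frac s{4n}\sum_k\gamma_k\rho_k\sum_{i=0}^{d-k}\beta^{(2-\alpha)i}\ge\frac s{4en}\sum_k\gamma_k\rho_k\min\{T_*,d-k+1\}.
$$

Below the top $T_*$ levels, the minimum equals $T_*$. On the top $T_*$ levels, its average is at least $T_*/2$, and the weights $\gamma_k\rho_k$ vary by a factor of at most $e^2$. The right side is therefore at least $T_*\Gamma/(8e^3n)$. ∎

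Part (a) with $A=25$ matches Corollary 1 up to a constant factor. Part (b) always gives a lower bound of order $\Gamma/n$, so Theorem 2(b) is optimal when $\theta$ is bounded away from one from below. Part (c) shows that no choice of temperatures in (6) attains (3) when $T_*$ is large.

**Remark 3.** Theorem 4 concerns dimension-free bounds under the assumptions used in the risk analysis, namely finite parameter sets and bounded Lipschitz levels. Its targets are not diffeomorphisms. For smooth targets in a fixed low dimension, methods that use the smoothness directly can be faster.

## 7 Conclusions

The original multiscale entropic training has a fast rate for every power law once its temperatures are of order $1/n$. Fixing levels one at a time, however, forces a factor of at least $T_*$ in the worst-case risk. Regularizing with the entropies of random subsets of levels reduces this factor to $\sqrt{T_*}$, removes the realizability assumption, and gives a guarantee for every data distribution. For the level sizes in Asadi's example, the resulting oracle inequality has the optimal remainder.

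Two questions remain open. One is the factor $\log(2T_*)$ between our upper and lower bounds for exactly realizable targets. The other is whether the optimal rate can be attained in time polynomial in $n$ and $\sum_k|\mathcal W_k|$.

## References

[1] A. R. Asadi. An entropy-based model for hierarchical learning. arXiv:2212.14681. Journal version: *JMLR* 25(187):1–45, 2024.

[2] A. R. Asadi and E. Abbe. Chaining meets chain rule: multilevel entropic regularization and training of neural networks. *JMLR* 21, 2020.

[3] A. R. Asadi and E. Abbe. Maximum multiscale entropy and neural network regularization. arXiv:2006.14614.

[4] A. R. Asadi. Hierarchical maximum entropy via the renormalization group. arXiv:2509.01424.

[5] A. R. Asadi. Multiscale learning can reduce sample complexity. arXiv:2612.02641.

[6] P. L. Bartlett, S. N. Evans and P. M. Long. Representing smooth functions as compositions of near-identity functions with implications for deep network optimization. arXiv:1804.05012.

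[7] C. Daskalakis and N. Golowich. Fast rates for nonparametric online learning: from realizability to learning in games. arXiv:2111.08911.

[8] I. Attias, S. Hanneke, A. Kalavasis, A. Karbasi and G. Velegkas. Optimal learners for realizable regression: PAC learning and online learning. *NeurIPS*, 2023.

[9] I. Doron-Arad, I. Mehalel and E. Mossel. Online realizable regression and applications for ReLU networks. *COLT*, 2026. arXiv:2602.19172.

[10] G. Huang, Y. Sun, Z. Liu, D. Sedra and K. Q. Weinberger. Deep networks with stochastic depth. *ECCV*, 2016.

[11] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[12] R. E. Schapire, Y. Freund, P. Bartlett and W. S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. *Annals of Statistics* 26, 1998.

[13] W. E, C. Ma and L. Wu. The Barron space and the flow-induced function spaces for neural network models. *Constructive Approximation* 55, 2022.

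[14] P. L. Bartlett, D. J. Foster and M. Telgarsky. Spectrally-normalized margin bounds for neural networks. *NeurIPS*, 2017.

[15] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[16] N. Cesa-Bianchi, A. Conconi and C. Gentile. On the generalization ability of on-line learning algorithms. *IEEE Transactions on Information Theory* 50, 2004.

[17] D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR* 17, 2016.

[18] O. Catoni. *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. IMS, 2007.
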